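# Matching bounds on the BER of the MAP decoder for massive MIMO systems at high SNR or large antenna ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bit-error rate (BER) of the MAP detector for BPSK signals over a real i.i.d. Gaussian channel, in the large-system limit with $\delta$ receive antennas per transmit antenna. For all $\delta$ and SNR, we prove an explicit upper bound that is strictly smaller than that of Thrampoulidis, Zadik and Polyanskiy. Our main result covers two regimes: sufficiently high SNR at any fixed $\delta>0$, and any $\mathrm{SNR}\ge1/\delta$ at sufficiently large $\delta$. In both, the smallest solution of Tanaka's replica-symmetric equation exceeds the BER by $\delta^2\,\mathrm{SNR}^4q^3$, up to absolute constant factors, where $q$ is the matched filter bound. In the same regimes we show that Gordon's lower bound on the optimal cost is not tight, and we find the order of its error.

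**Index terms:** massive MIMO, jointly optimal detector, cavity method, Gaussian interpolation, replica method.

## 1. Introduction

The maximum a posteriori (MAP) detector is the usual benchmark for detection in massive MIMO systems. It solves a combinatorial problem, and its BER is less well understood than that of convex surrogates such as the box relaxation [4].

Tse and Verdú [3] showed that this BER vanishes at high SNR, and Tanaka [2] predicted its value by the replica method. The closest work to ours is that of Thrampoulidis, Zadik and Polyanskiy [1], who derived an upper bound $\theta_0$ from Gordon's inequality [11]. They also observed that Tanaka's prediction would follow if that inequality were tight.

Several other results concern neighboring questions. The replica formulas proved in [5, 6] describe the posterior distribution rather than its mode. Stojnic [7] estimated the MAP error through random duality theory. Papailiopoulos [8] treats exact recovery in polynomial time when the SNR grows with the dimension. Variational formulas are now known for related perceptron models at positive temperature [9, 10]; we do not use them.

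In this paper, we improve the bound of [1] for all parameter values. At high SNR or large antenna ratio we also prove matching bounds on the distance between the BER and Tanaka's prediction. At high SNR, $\theta_0$ overestimates the BER by a factor of at least $e-o(1)$. Our result gives the first two terms of the BER exactly, and shows that Tanaka's formula fails at the third.

## 2. Setting

We observe $y=Ax_0+\sigma z$, where $x_0\in\{\pm1\}^n$. The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, $z$ is an independent standard Gaussian vector, and $\mathrm{SNR}=1/\sigma^2$. The MAP detector, its optimal cost and its BER are
$$\hat x=\arg\min_{x\in\{\pm1\}^n}\|y-Ax\|,\qquad c_\star=\frac{\|y-A\hat x\|}{\sqrt n},\qquad \mathrm{BER}=\frac{\#\{i:\hat x_i\ne x_{0,i}\}}n .$$
We let $n\to\infty$ with $m/n\to\delta$, keeping $\delta,\sigma>0$ fixed. "Wpa 1" means with probability approaching one. We write $X_n\overset P\le Y_n$ if $X_n\le Y_n+\eta$ wpa 1 for every $\eta>0$.

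Let $\phi$ and $Q$ be the Gaussian density and tail function, and let $H$ be the binary entropy in nats. Put
$$\tau=\sqrt\delta/\sigma,\qquad q=Q(\tau),\qquad \phi_0=\phi(\tau),\qquad \varepsilon=\phi_0/\sigma^2 .$$
Thus $q$ is the matched filter bound (MFB). For $\theta\in[0,1]$ define
$$p(\theta)=\phi(Q^{-1}(\theta)),\qquad \ell(\theta)=\sqrt{\delta(\sigma^2+4\theta)}-2p(\theta),\qquad \Psi(\theta)=Q\Big(\sqrt{\tfrac{\delta}{\sigma^2+4\theta}}\Big).$$
The function $p$ is concave, vanishes at $0$ and $1$, and satisfies $p'=Q^{-1}$.

The main theorem of [1] is $\mathrm{BER}\overset P\le\theta_0$, where $\theta_0$ is the largest solution of $\ell(\theta)=\sigma\sqrt\delta$. Tanaka's replica-symmetric equation is $\theta=\Psi(\theta)$, or equivalently $\ell'(\theta)=0$. We denote its smallest solution by $\theta_\star$.

## 3. Results

### 3.1. Upper and lower bounds

Define
$$\bar u=\min_{t\in[0,1]}\sqrt{(\sigma\sqrt\delta-2p(t))^2+4\delta t},\qquad x(\theta)=\frac{\bar u^2}{\delta(\sigma^2+4\theta)} .$$
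Since $p(t)/t\to\infty$ as $t\to0$, we have $0<\bar u<\sigma\sqrt\delta$.

**Theorem 3.1.** *Fix $\delta,\sigma>0$. Let $\theta_1$ be the largest $\theta\in[0,1]$ that satisfies all of the following:*

- *(a) $\ell(\theta)\le\bar u$;*
- *(b) $2H(\theta)\ge\delta\,(x(\theta)-1-\log x(\theta))$;*
- *(c) if $2\tau p(\theta)<\delta$, then $\theta\le Q\big((\delta-2\tau p(\theta))/\bar u\big)$.*

*Then $\mathrm{BER}\overset P\le\theta_1<\theta_0$.*

The next theorem is our main result.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For every $\delta_0>0$ there is $K$ such that, whenever $\delta\ge\delta_0$, $\tau\ge1$ and $\max(\delta,\tau)\ge K$,*
$$\frac1C\,\frac{\tau\phi(\tau)^3}{\sigma^4}\ \overset P\le\ \theta_\star-\mathrm{BER}\ \overset P\le\ C\,\frac{\tau\phi(\tau)^3}{\sigma^4},\tag{1}$$
$$\frac1C\,\frac{\phi(\tau)^3}{\sigma^4}\ \overset P\le\ c_\star-\ell(\theta_\star)\ \overset P\le\ C\,\frac{\phi(\tau)^3}{\sigma^4}.\tag{2}$$

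*Remark 1 (Behavior at high SNR).* For $\tau\ge1$ we have $\tau q\le\phi_0\le2\tau q$, so the gap in (1) is of order $\delta^2\mathrm{SNR}^4q^3$. Under the hypotheses of Theorem 3.2, expanding $\theta_\star$ (see the end of Section 3.4) gives, wpa 1,
$$\mathrm{BER}=q+2\,\mathrm{SNR}\,\tau\phi(\tau)\,q+O(\delta^2\mathrm{SNR}^4q^3).$$

*Remark 2 (Comparison with $\theta_0$).* The equation for $\theta_0$ implies $p(\theta_0)\le\tau\theta_0$. The ratio $\phi(t)/Q(t)$ is increasing and equals $t+1/t+O(t^{-3})$ for large $t$. Hence $\theta_0\ge(e-o(1))q$ as $\tau\to\infty$. Moreover, if $\delta\le1/\pi$, then $\ell(1/2)<\sigma\sqrt\delta$, so $\theta_0>1/2$ at every SNR. In contrast, Theorem 3.2 shows that the ratio of the BER to the MFB tends to one at high SNR for every $\delta>0$.

*Remark 3 (Gordon's inequality).* Section 3.4 of [1] explores the hypothesis $c_\star\overset P\le\inf\ell$. By (2), this hypothesis is false throughout the regime of Theorem 3.2.

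*Remark 4 (Origin of the tools).* Removing one column of the channel is the cavity method [12]. Writing an increment as the integral of a stationary process with Gaussian marginals follows the Maurey–Pisier argument [13]. The lower bound in (2) keeps the remainder in a Gaussian interpolation, as in Guerra's sum rules [14]. It is motivated by the negative entropy of the replica-symmetric solution in [15].

### 3.2. Numerical evaluation

For $\delta=1$ and an SNR of 10 dB, the formulas above give approximately the following values.

| MFB $q$ | Tanaka's $\theta_\star$ | New bound $\theta_1$ | Bound $\theta_0$ of [1] |
|---|---|---|---|
| $7.8\cdot10^{-4}$ | $9.56\cdot10^{-4}$ | $9.65\cdot10^{-4}$ | $2.7\cdot10^{-3}$ |

### 3.3. Proof of Theorem 3.1

By symmetry we take $x_0=\mathbf 1$. Let $G=\sqrt nA$ have columns $g_j$. From here on, $e=z/\|z\|$ and $R=\sigma\sqrt m$. For an error set $S\subset[n]$ put
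$$\theta_S=\frac{|S|}n,\qquad a_S=\frac2{\sqrt n}\sum_{j\in S}g_j,\qquad b_S(e)=-\frac1n\sum_{j\in S}\langle g_j,e\rangle,\qquad r_S(e)=Re+a_S .$$
The cost of $S$ is $\|\sigma z+a_S\|/\sqrt n$. It equals $\|r_S(e)\|/\sqrt n+o_P(1)$, uniformly in $S$.

**Limit points.** Let $S$ be the error set of $\hat x$. The triple $(\theta_S,b_S(e),c_\star)$ is tight. Take any subsequence along which it converges in law, and any point $(\theta,b,c)$ in the support of the limit. It suffices to prove both theorems with $(\theta,c)$ in place of $(\mathrm{BER},c_\star)$. All limits below are along this subsequence.

Let $\pi_S(e)=|\theta_S-\theta|+|b_S(e)-b|$, and consider
$$\min_S\frac{\|r_S(e)\|}{\sqrt n}\qquad\text{and}\qquad\min_S\Big\{\frac{\|r_S(e)\|}{\sqrt n}+\pi_S(e)\Big\}.\tag{3}$$
Both are $3/\sqrt n$-Lipschitz in $G$, and their conditional laws do not depend on $e$. Hence they concentrate. They also lie in any given neighborhood of $c$ with probability bounded away from zero, so both converge to $c$ in probability.

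Changing $o(n)$ elements of $S$ changes its cost by $o_P(1)$, because $\|G\|=O_P(\sqrt n)$. Therefore
$$\min_{|S|=\lfloor\theta n\rfloor}\|r_S(e)\|/\sqrt n\ \to\ c\quad\text{in probability}.\tag{4}$$
The law of large numbers for order statistics gives $|b|\le p(\theta)$.

**Conditions (a) and (b).** Gordon's inequality bounds the limit in (4) below by $\ell(\theta)$; see [1, Sec. 3.3].

For an upper bound on $c$, take $S=\{j:-\langle g_j,e\rangle>Q^{-1}(t)\}$. Given $e$, this set is independent of the components of the $g_j$ orthogonal to $e$. Its squared cost therefore tends to $(\sigma\sqrt\delta-2p(t))^2+4\delta t$. Thus $\ell(\theta)\le c\le\bar u$, which gives (a).

For fixed $S$ we have $\|\sigma z+a_S\|^2\sim(\sigma^2+4\theta_S)\chi^2_m$. Also, $\Pr(\chi_m^2\le mx)\le\exp(-\frac m2(x-1-\log x))$ for $x<1$. If (b) failed, a union bound in (4) would give $c>\bar u$. So (b) holds.

**The cavity field.** Suppose now that $2\tau p(\theta)<\delta$. Set
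$$\alpha=\sigma\sqrt\delta-2b>0,\qquad\kappa=\alpha/c,\qquad w^2=\kappa^{-2}-1 .$$
For sets with $\pi_S\to0$ we have $\langle e,r_S(e)\rangle/\sqrt n\to\alpha$, so $0<\kappa\le1$.

We select the limit point by a vanishing penalty. Choose $\lambda_n\to0$, with $\lambda_n\ge n^{-1/8}$, such that both quantities in (3) are within $\lambda_n^2$ of $c$ wpa 1. For fixed $k\ge0$ and a unit vector $e'$, define
$$E_S(e')=\|r_S(e')\|+\sqrt n\,\lambda_n\pi_S(e'),\qquad D_k(e')=\min_{S\subset[n-k]}E_S(e').$$
Let $S_k(e')$ be a minimizer, with ties broken at random. Let $u_k(e')$ be the unit vector along its residual $r_S(e')$. Put $U_k=\nabla D_k/R$, where $\nabla$ is the gradient on the sphere.

For $k\ge1$, let $i=n-k+1$, and write $g_i=\zeta e+g^\perp$ with $g^\perp\perp e$. We move $e$ along the great circle in the direction of $g^\perp$:
$$e_s=\cos(s\vartheta)\,e+\sin(s\vartheta)\frac{g^\perp}{\|g^\perp\|},\qquad\vartheta=\frac{2\|g^\perp\|}{R\sqrt n},\qquad v_s=\frac{R\sqrt n}2\,\frac{de_s}{ds}.$$
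Finally, set
$$\xi_s=\frac{\langle v_s,U_k(e_s)\rangle}{\kappa},\qquad\bar\xi=\int_0^1\xi_s\,ds,\qquad W_k=\int_0^1\mathbb E(\xi_s-\xi_0)^2\,ds .$$

The following proposition is proved in Appendix A.

**Proposition 3.1.** *Suppose $2\tau p(\theta)<\delta$, and fix $k\ge1$.*

*(i) The process $\xi$ is stationary and independent of $\zeta\sim\mathcal N(0,1)$. The variable $\xi_0$ converges to $\mathcal N(0,w^2)$ in law and in all moments. Moreover, $\kappa(\zeta+\xi_0)=\langle g_i,u_k(e)\rangle+o_P(1)$.*

*(ii) Wpa 1, $i\in S_{k-1}(e)$ if and only if $\tau+\zeta+\bar\xi<0$. Consequently, $\theta=\lim\mathbb EQ(\tau+\bar\xi)$ and $b=\lim\mathbb E\phi(\tau+\bar\xi)$.*

*(iii) $\theta\le Q(\tau\kappa)$.*

*(iv) Up to $o(1)$, the number $(\alpha w^2-4\tau\theta)/2$ lies between the infimum and the supremum of $\mathbb E[\xi_sQ(\tau+\bar\xi)]$ over $s\in[0,2]$.*

*(v) $\kappa^2W_k=\mathbb E\|u_k(e_1)-u_k(e)\|^2+o(1)$.*

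Since $b\le p(\theta)$ and $c\le\bar u$, we have $\tau\kappa\ge(\delta-2\tau p(\theta))/\bar u$. Hence (iii) gives (c).

The set defined by (a)–(c) is closed and contains every limit point $\theta$. So $\theta_1$ exists and $\mathrm{BER}\overset P\le\theta_1$. On $[\theta_0,1]$ we have $\ell\ge\sigma\sqrt\delta>\bar u$, so $\theta_1<\theta_0$. ∎

### 3.4. The distance to Tanaka's prediction

We now prove Theorem 3.2. In this section and in Appendix B, the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We pass to a further subsequence along which every $W_k$ converges, and we omit terms that vanish as $n\to\infty$.

Since $\varepsilon=\tau^2\phi_0/\delta$, for any fixed $j$ we can make $\tau^j\varepsilon$ as small as we wish by enlarging $K$. Put $\omega^2=4\theta/\sigma^2$.

**Step 1: rough bounds.** Condition (b) and the inequality $\bar u<\sigma\sqrt\delta$ give
$$2H(\theta)\ge\delta\Big(\log(1+\omega^2)-\frac{\omega^2}{1+\omega^2}\Big).$$
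If $\omega>1$, this forces $\delta\le8$ and bounds $\theta$ below in terms of $\delta_0$. Then $\tau\ge K$, so $\omega^2=4\theta\tau^2/\delta$ is large, which contradicts the same inequality. Hence $\omega\le1$.

Condition (a) gives $0<\theta<1$ and, with $t=Q^{-1}(\theta)$,
$$\phi(t)/Q(t)\ge\tau/\sqrt{1+\omega^2}.$$
The left side is increasing in $t$, and is at most $t+1/t$ for $t>0$. If $\tau>10$, we first obtain $t\ge\tau/2$. Hence $\tau^2\omega^2\le4\tau^4Q(\tau/2)/\delta\le1$, and the same inequality then gives $t\ge\tau-3/\tau$. Thus $\theta\lesssim q$. This bound is trivial if $\tau\le10$.

By concavity, $p(\theta)\lesssim\phi_0=\sigma\sqrt\delta\,\varepsilon/\tau$. So Proposition 3.1 applies, and $\alpha\ge\sigma\sqrt\delta/2$.

The singular values of an $m\times d$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt m$, except with probability at most $2\exp(-t^2/2)$ [17]. Since $\theta(1+\log(1/\theta))\lesssim\delta\varepsilon$, a union bound over supports shows that, wpa 1,
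$$\tfrac12\sqrt m\,\|x\|\le\|Gx\|\le2\sqrt m\,\|x\|\quad\text{for all $x$ with at most $3\theta n$ nonzero entries}.\tag{5}$$
The quantity $\alpha^2w^2=c^2-\alpha^2$ is the limiting squared norm of the part of $a_S/\sqrt n$ orthogonal to $e$. By (5) it is at most $16\delta\theta$. Therefore
$$w^2\lesssim\varepsilon/\tau.\tag{6}$$

**Step 2: a Taylor formula.** Let $V(s)=\mathbb E(\xi_s-\xi_0)^2$. By stationarity, $V$ is even and $V(s+s')\le2V(s)+2V(s')$. Averaging over the splittings $s=r+(s-r)$, $r\in[0,1]$, gives $V\le6W_k$ on $[0,1]$. Hence $V\le24W_k$ on $[0,2]$. The bound $V(2s)\le4V(s)$ gives $W_k\le8\int_0^{1/2}V$. It follows that
$$\sup_{s\in[0,2]}\mathbb E(\xi_s-\bar\xi)^2\le24W_k,\qquad\int_0^1\mathbb E(\xi_s-\bar\xi)^2ds=\int_0^1(1-s)V(s)\,ds\ge\frac{W_k}{16}.\tag{7}$$

For a smooth $f$ with bounded derivatives, expand $f(\xi_s)$ around $\bar\xi$ and integrate over $s\in[0,1]$. The linear term cancels, so
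$$\mathbb Ef(\xi_0)-\mathbb Ef(\bar\xi)=\frac12\int_0^1\mathbb E\big[f''(\xi_s')(\xi_s-\bar\xi)^2\big]ds,\tag{8}$$
where $\xi'_s$ lies between $\xi_s$ and $\bar\xi$.

In the estimates below we may restrict to the event $|\xi_s|,|\bar\xi|\le1/(2\tau)$. Indeed, every integrand is $O(\tau(1+\xi_s^2+\bar\xi^2))$. By Proposition 3.1(i), (6), and the Jensen and Markov inequalities, the complement contributes $O(\tau(\tau w)^{10})=O(\tau^6\varepsilon^5)$. This is at most $\phi_0\varepsilon^3$ for large $K$, because $\varepsilon\le\tau^2\phi_0/\delta_0$.

For $|x|\le1/(2\tau)$ we have $\phi(\tau+x)\asymp\phi_0$ and $Q''(\tau+x)\asymp\tau\phi_0$. By (6), also $\phi(\tau\kappa)\asymp\phi_0$.

**Step 3: $W_k\lesssim\varepsilon^2$.** Let $j=n-k$. Proposition 3.1(v), (5) and exchangeability of the columns give
$$W_k\le\frac{16\delta}{\alpha^2}\Pr\big(j\in S_k(e)\,\triangle\,S_k(e_1)\big).$$

Apply Proposition 3.1(i) and (ii) with $k+1$ in place of $k$. They show that the events $\{j\in S_k(e)\}$ and $\{\langle g_j,u_{k+1}(e)\rangle<-\tau\kappa\}$ differ with probability
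$$\mathbb E|Q(\tau+\bar\xi)-Q(\tau+\xi_0)|\lesssim\phi_0\big(\sqrt{W_{k+1}}+\varepsilon^3\big).$$
The same holds with $e_1$ in place of $e$, since $e_1$ is uniform and independent of $g_1,\dots,g_j$.

For unit vectors $u,u'$, the half-spaces $\{\langle g,u\rangle<-t\}$ and $\{\langle g,u'\rangle<-t\}$ differ by Gaussian measure at most $2\phi(t)\|u-u'\|$. Indeed, by Rice's formula the expected number of crossings of level $-t$ along the arc from $u$ to $u'$ is $\sqrt{2/\pi}\,\phi(t)$ times its length.

The column $g_j$ is independent of $u_{k+1}(e)$ and $u_{k+1}(e_1)$. By (v), our two half-space events therefore differ with probability $O(\phi_0\sqrt{W_{k+1}})$. Since $\delta/\alpha^2\le4/\sigma^2$, we obtain
$$W_k\lesssim\varepsilon\big(\sqrt{W_{k+1}}+\varepsilon^3\big).$$
As $\sup_kW_k\le4w^2$ is finite, taking the supremum over $k$ gives $\sup_kW_k\lesssim\varepsilon^2$.

From now on $k=1$, $W=W_1$ and $\rho=\varepsilon\sqrt W+\varepsilon^3$. Note that $W\lesssim\rho\lesssim\varepsilon^2$.

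**Step 4: the value of $w$.** Put $b_0=\kappa\phi(\tau\kappa)$. For $\xi_0\sim\mathcal N(0,w^2)$,
$$\mathbb EQ(\tau+\xi_0)=Q(\tau\kappa),\qquad\mathbb E\phi(\tau+\xi_0)=b_0,\qquad\mathbb E\,\xi_0Q(\tau+\xi_0)=-w^2b_0 .$$
By (7) and (8), $|b-b_0|\lesssim\tau^2\phi_0\rho$.

On the event of Step 2,
$$Q(\tau+\bar\xi)-Q(\tau+\xi_s)=\phi_0(\xi_s-\bar\xi)\big(1+O(\tau|\xi_s|+\tau|\bar\xi|)\big).$$
Multiply by $\xi_s$, where $s\in[0,2]$, and take expectations. The main term is $\frac{\phi_0}2\int_0^1V(s-r)\,dr=O(\phi_0W)$. By Cauchy–Schwarz and (6), the remainder is $O(\tau\phi_0w^2\sqrt W)=O(\phi_0\varepsilon\sqrt W)$. Proposition 3.1(iv) now gives
$$\alpha w^2=4\tau\theta-2w^2b_0+O(\phi_0\rho).\tag{9}$$
Substituting $\alpha=\tau\sigma^2-2b$ and using $\tau^2w^2\le1$, we get
$$w^2=\omega^2+O(\varepsilon\rho/\tau).\tag{10}$$

**Step 5: $W\gtrsim\varepsilon^2$.** We have $c=\kappa(\alpha+\alpha w^2)$ and $\kappa^2(1+w^2)=1$. So (9) gives
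$$c=\kappa\tau(\sigma^2+4\theta)-2\phi(\tau\kappa)-2\kappa(b-b_0)+O(\phi_0\rho).$$
By (10), the first term is $\sqrt{\delta(\sigma^2+4\theta)}+O(\phi_0\rho)$. By concavity, $p(\theta)\le\phi(\tau\kappa)+\tau\kappa(\theta-Q(\tau\kappa))$. With $f(x)=\tau Q(\tau+x)-\phi(\tau+x)$, it follows that
$$c-\ell(\theta)\le2\kappa\big(\mathbb Ef(\bar\xi)-\mathbb Ef(\xi_0)\big)+O(\phi_0\rho).$$
Here $f'(x)=x\phi(\tau+x)$, so $|f''|\lesssim\phi_0$ for $|x|\le1/(2\tau)$. By (8),
$$c-\ell(\theta)\lesssim\phi_0\big(\varepsilon\sqrt W+\varepsilon^3\big).\tag{11}$$

Proposition 3.1(ii) and (6) give $|\theta-q|\lesssim\phi_0(w+\varepsilon^3)$, so $q/2\le\theta\le2q$ for large $K$. We can therefore use the following strengthening of Gordon's bound, proved in Appendix B.

**Proposition 3.2.** *Under the hypotheses of Theorem 3.2, if $q/2\le\theta\le2q$, then $c-\ell(\theta)\gtrsim\phi_0\varepsilon^2$.*

Together with (11) and Step 3, this yields
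$$W\asymp\varepsilon^2,\qquad c-\ell(\theta)\asymp\phi_0\varepsilon^2.\tag{12}$$

**Step 6: conclusion.** Apply (8) to $f(x)=Q(\tau+x)$. By (7) and (12),
$$Q(\tau\kappa)-\theta\asymp\tau\phi_0\varepsilon^2 .$$
By (10), $Q(\tau\kappa)=\Psi(\theta)+O(\phi_0\varepsilon^3)$. Hence $\Psi(\theta)-\theta\asymp\tau\phi_0\varepsilon^2$.

We have $\Psi(0)=q$, and $0\le\Psi'\lesssim\tau\varepsilon$ on $[0,2q]$. For large $K$, the map $\Psi$ is thus a $\frac12$-contraction of $[0,2q]$, and its fixed point there is $\theta_\star$. Therefore $\theta_\star-\theta\asymp\tau\phi_0\varepsilon^2$, which is (1).

Next, $\ell'(\theta_\star)=0$, and $|\ell''|\lesssim1/\phi_0$ on $[q/2,2q]$. So $|\ell(\theta)-\ell(\theta_\star)|\lesssim\tau^2\phi_0\varepsilon^4$, and (12) gives (2). ∎

For Remark 1, note that $\Psi'(0)=2\tau\varepsilon$ and that $|\Psi''|\lesssim\tau^3\phi_0/\sigma^4$ on $[0,2q]$. These give $\theta_\star=q+2\tau\varepsilon q+O(\tau\phi_0\varepsilon^2)$.

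## 4. Conclusion

For BPSK over a real Gaussian channel, we lowered the bound of [1] at every SNR and antenna ratio. In the regime of Theorem 3.2, we determined the errors of Tanaka's formula and of Gordon's bound up to absolute constants. Both are governed by one quantity, $W$, which measures how far the optimal residual moves when a single bit is forced to flip. We have not identified the leading constants in (1) and (2). Outside that regime we prove only the upper bound of Theorem 3.1.

## A. Properties of the cavity field

We prove Proposition 3.1. Constants in this appendix may depend on $\delta,\sigma,k$ and the limit point. Let $P_e$ be the projection onto $e^\perp$, and put $\Lambda=\sqrt n/(2\kappa)$.

The functions $E_S$ are $O_P(\sqrt n)$-Lipschitz, uniformly in $S$. Deleting the last $k$ indices from $S$ changes $E_S(e)$ by $O_P(1)$. So if $\|e'-e\|=O(n^{-1/2})$, every minimizer $S$ in $D_k(e')$ satisfies
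$$E_S(e)\le D_0(e)+O_P(1)\le\sqrt n(c+\lambda_n^2)+O_P(1).$$
Also, $\|r_S(e)\|\ge\sqrt n(c-\lambda_n^2)$ wpa 1. Hence $\pi_S\to0$ and $\|r_S\|/\sqrt n\to c$, uniformly over such $e'$ and $S$.

The gradient of the penalty has norm at most $\lambda_n\|G\|$. Therefore, uniformly over almost all such $e'$,
$$\|U_k(e')-(u_k(e')-\kappa e')\|=o_P(1),\qquad\|U_k(e')\|^2=1-\kappa^2+o_P(1).\tag{13}$$
The bound $\|U_k\|\le1+\lambda_n\|G\|/R$ holds almost everywhere and supplies uniform integrability.

**(i)** The pair $(e,g^\perp/\|g^\perp\|)$ is a uniform orthonormal frame. It is independent of $\|g^\perp\|$, of $\zeta$ and of $g_1,\dots,g_{n-k}$. Rotating the frame in its own plane preserves its law, so $(e_s,v_s)$ is stationary. Given $e_s$ and $D_k$, the variable $\xi_s$ is centered Gaussian with variance $\|U_k(e_s)\|^2/\kappa^2$. All claims now follow from (13).

Since $D_k$ is Lipschitz and each $e_s$ is uniform, we also have, almost surely,
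$$\Lambda\big(D_k(e_s)-D_k(e)\big)=\int_0^s\xi_r\,dr.\tag{14}$$

**(ii)** Put $\chi=2\tau b/\alpha$, so that $\delta/\alpha=\tau+\chi$. For $S\subset[n-k]$ let $y_S=\langle g^\perp,a_S\rangle/(\alpha\sqrt n)$. Call a random set $S$ *regular* if $y_S=O_P(1)$ and, in probability, $\pi_S(e)\to0$ and $\|r_S(e)\|/\sqrt n\to c$.

We have $n\vartheta^2\to4/\sigma^2$ and $\langle e,a_S\rangle=-2\sqrt n\,b_S(e)$. For regular $S$ and fixed $s$, this gives
$$\|r_S(e_s)\|^2-\|r_S(e)\|^2=2R\langle e_s-e,a_S\rangle=4\alpha(sy_S+\chi s^2)+o_P(1),$$
$$\|r_{S\cup\{i\}}(e)\|^2-\|r_S(e)\|^2=4\alpha(\zeta+y_S)+4\delta+o_P(1).$$
In both cases $\pi_S$ changes by $O_P(1/n)$, so the penalty changes $\Lambda E_S$ by $O_P(\lambda_n)$. Thus
$$\Lambda\big(E_S(e_s)-E_S(e)\big)=sy_S+\chi s^2+o_P(1),\tag{15}$$
$$\Lambda\big(E_{S\cup\{i\}}(e)-E_S(e_1)\big)=\tau+\zeta+o_P(1).\tag{16}$$

Let $\hat S=S_{k-1}(e)$, $S=\hat S\setminus\{i\}$ and $S'=S_k(e_1)$. We check that $S$ and $S'$ are regular; only the bound on $y$ remains to be shown.

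- For $S$, we have $\sum_j\langle g_j,P_ea_{\hat S}\rangle^2\le4\|G\|^4$. By exchangeability, $y_S$ is bounded in $L^2$.
- For $S'$, write $g^\perp=\cos(\vartheta)v_1+\sin(\vartheta)\|g^\perp\|e_1$. The second term has norm $O_P(1)$. Given $e_1$ and $a_{S'}$, the vector $v_1$ is standard Gaussian on $e_1^\perp$. Hence $y_{S'}=O_P(1)$.

If $i\notin\hat S$, then by (14) and (16),
$$0\le\Lambda\big(E_{S'\cup\{i\}}(e)-D_k(e)\big)=\tau+\zeta+\bar\xi+o_P(1).$$
If $i\in\hat S$, then since $E_S(e_1)\ge D_k(e_1)$,
$$0\ge\Lambda\big(E_{\hat S}(e)-D_k(e)\big)\ge\tau+\zeta+\bar\xi+o_P(1).$$
The variable $\zeta$ has bounded density and is independent of $\bar\xi$, so the stated equivalence holds wpa 1.

By exchangeability, $\theta=\lim\Pr(i\in\hat S)$ and $b=\lim\mathbb E[-\zeta;\,i\in\hat S]$. Integrating over $\zeta$ gives the two formulas.

**(iii)** Condition on $e_{1/2}$ and $D_k$. By (14), $\kappa\bar\xi$ is a function of the Gaussian vector $v_{1/2}$. This function is odd, because reversing $v_{1/2}$ exchanges $e_0$ and $e_1$.

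The exponential map of the sphere is 1-Lipschitz. By (13), centered at $e_{1/2}$, our function is therefore $(\sqrt{1-\kappa^2}+o(1))$-Lipschitz on the ball of radius $2\sqrt m$, wpa 1. Compose it with the projection onto that ball.

Thus $\kappa(\zeta+\bar\xi)$ agrees wpa 1 with an odd, $(1+o(1))$-Lipschitz function of a standard Gaussian vector. Such a function has median zero. By Gaussian isoperimetry [16], an $L$-Lipschitz function falls more than $t>0$ below its median with probability at most $Q(t/L)$. Take $t=\tau\kappa$ and use (ii).

**(iv)** Work on the event $i\in\hat S$. By (14) and (15), for each fixed $s$,
$$\int_0^s\xi_r\,dr\le\Lambda\big(E_S(e)-D_k(e)\big)+sy_S+\chi s^2+o_P(1).$$
At $s=1$ this is an equality up to $o_P(1)$, by (16) and the inequality $E_{\hat S}(e)\le E_{S'\cup\{i\}}(e)$. Taking $s=1\pm\eta$ with $0<\eta<1$ gives, up to $o_P(1)$,
$$\frac1\eta\int_1^{1+\eta}\xi_r\,dr-|\chi|\eta\ \le\ y_S+2\chi\ \le\ \frac1\eta\int_{1-\eta}^1\xi_r\,dr+|\chi|\eta.\tag{17}$$

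On the other hand,
$$\frac{\|P_ea_{\hat S}\|^2}n=\frac2{n^{3/2}}\sum_{j\in\hat S}\langle g_j,P_ea_{\hat S}\rangle .$$
Taking expectations and using exchangeability gives $\alpha^2w^2=2\,\mathbb E[\alpha y_S+2\delta;\,i\in\hat S]+o(1)$. Since $\delta=\alpha(\tau+\chi)$, this reads
$$\alpha w^2-4\tau\theta=2\,\mathbb E[y_S+2\chi;\,i\in\hat S]+o(1).$$
All variables in (17) are bounded in $L^2$. Insert (17), use (ii), and integrate over $\zeta$. Then let $\eta\to0$ after $n\to\infty$.

**(v)** By stationarity, $W_k=2\mathbb E\xi_0^2-2\mathbb E\xi_0\bar\xi$, and $\kappa^2\mathbb E\xi_0^2=\mathbb E\|U_k(e)\|^2$. The differential of $g^\perp\mapsto e_1$ is $\frac2{R\sqrt n}(I+O(\vartheta))$. Gaussian integration by parts in $g^\perp$, together with (14), gives
$$\kappa^2\,\mathbb E\xi_0\bar\xi=\mathbb E\langle U_k(e),U_k(e_1)\rangle+o(1).$$
So $\kappa^2W_k=\mathbb E\|U_k(e_1)-U_k(e)\|^2+o(1)$, and (13) completes the proof. ∎

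## B. The error in Gordon's inequality

We prove Proposition 3.2. The hypothesis gives $p(\theta)\asymp\phi_0\asymp\tau\theta$ and $0\le Q^{-1}(\theta)\le2\tau$. All sets below have size $d=\lfloor\theta n\rfloor$.

Rotate $e$ to the first coordinate vector. Let $-h^{\mathsf T}$ be the first row of $G$, and let $G'$ consist of the other rows. With fresh standard Gaussian vectors $g\in\mathbb R^{m-1}$ and $h'\in\mathbb R^n$, define for $t\in[0,1]$
$$Z_S=\sqrt t\,G'\mathbf 1_S+\sqrt{(1-t)d}\;g,\qquad J_t(S)=\omega\sqrt{1-t}\sum_{j\in S}h'_j-\omega\|Z_S\|,$$
$$F(t)=T\,\mathbb E\log\sum_S\exp\Big(\frac1T\Big[\sum_{j\in S}h_j+J_t(S)\Big]\Big).$$
The temperature $T\in(0,\varepsilon]$ is chosen at the end.

**The endpoints.** By Cauchy–Schwarz,
$$\sqrt{1+\omega^2}\,\frac{\|r_S(e)\|}{\sqrt n}\ge\frac R{\sqrt n}-\frac2n\Big[\sum_{j\in S}h_j+J_1(S)\Big].$$
So (4) gives $\sqrt{1+\omega^2}\,c\ge\sigma\sqrt\delta-2F(1)/n+o(1)$.

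At $t=0$ the fields are independent with variance $1+\omega^2$. Remove the constraint on $|S|$ using the multiplier $\sqrt{1+\omega^2}\,Q^{-1}(\theta)$. The inequality $\log(1+\exp x)\le x_++\exp(-|x|)$ then gives
$$\frac{F(0)}n\le-\omega\sqrt{\delta\theta}+\sqrt{1+\omega^2}\,p(\theta)+T\,\mathbb E\exp\Big(-\frac{|h_1-Q^{-1}(\theta)|}T\Big)+o(1).$$
Since $TQ^{-1}(\theta)\le1/2$, the last expectation is at most $4Tp(\theta)$. Combining the two endpoints,
$$\sqrt{1+\omega^2}\,\big(c-\ell(\theta)\big)\ge\frac2n\big(F(0)-F(1)\big)-8T^2p(\theta)+o(1).\tag{18}$$

**The derivative.** Let $\langle\cdot\rangle_t$ denote the average over independent samples $S,S'$ from the Gibbs measure defining $F(t)$. Put $\Delta=d-|S\cap S'|$, and let $\gamma$ be the angle between $Z_S$ and $Z_{S'}$.

The covariance of $Z_S$ and $Z_{S'}$ is $(d-t\Delta)I$. By Gaussian integration by parts, these vectors contribute $\frac{\omega^2}{2T}\mathbb E\langle\Delta\cos\gamma\rangle_t$ to $F'(t)$. The field $h'$ contributes $-\frac{\omega^2}{2T}\mathbb E\langle\Delta\rangle_t$. Hence
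$$-F'(t)=\frac{\omega^2}{2T}\,\mathbb E\big\langle\Delta(1-\cos\gamma)\big\rangle_t.\tag{19}$$

**A lower bound on the angle.** We have $Z_S=[G',g]x_S$, where $x_S=(\sqrt t\,\mathbf 1_S,\sqrt{(1-t)d})$. The angle between $x_S$ and $x_{S'}$ has cosine $1-t\Delta/d\ge0$, so its squared sine is at least $t\Delta/d$.

The matrix $[G',g]$ satisfies (5) wpa 1. On that event, it changes the sine of this angle by at most an absolute factor. Therefore $1-\cos\gamma\gtrsim t\Delta/d$ for all $S,S'$.

**A lower bound on $\Delta$.** Integration by parts in $h$ gives
$$\mathbb E\langle\Delta\rangle_t=T\,\mathbb E\Big\langle\sum_{j\in S}h_j\Big\rangle_t .$$
The function $F(t)$ is convex in the coefficient of $\sum_{j\in S}h_j$. So the last expectation is at least $F(t)-\tilde F(t)$, where $\tilde F$ is defined with that coefficient set to zero.

The mean $\mu=\mathbb EJ_t(S)$ does not depend on $S$. Choosing $S$ to be the indices of the $d$ largest $h_j$ gives $F(t)\ge np(\theta)+\mu+o(n)$.

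Each $J_t(S)$ is an $\omega\sqrt{2d}$-Lipschitz function of standard Gaussians. With $L=\log\binom nd\lesssim n\tau^2\theta$, the Gaussian maximal inequality gives
$$\tilde F(t)\le\mu+2\omega\sqrt{dL}+TL\le\mu+O\big(n\phi_0(\omega+\tau T)\big).$$
For large $K$ the factor $\omega+\tau T$ is small. Hence $\mathbb E\langle\Delta\rangle_t\gtrsim nT\phi_0$, uniformly in $t$.

**Conclusion.** Insert the last two bounds into (19), and apply Jensen's inequality to $\Delta^2$. For large $n$,
$$\frac{F(0)-F(1)}n\gtrsim\frac{\omega^2}{T}\cdot\frac{T^2\phi_0^2}{\theta}=4T\phi_0\varepsilon .$$
So the right side of (18) is at least $\phi_0(C_1^{-1}T\varepsilon-C_1T^2)$ for an absolute constant $C_1\ge1$. Taking $T=\varepsilon/(2C_1^2)$ and recalling that $\omega\le1$ gives $c-\ell(\theta)\gtrsim\phi_0\varepsilon^2$. ∎

## References

[1] C. Thrampoulidis, I. Zadik and Y. Polyanskiy, "A simple bound on the BER of the MAP decoder for massive MIMO systems," *ICASSP*, 2019. arXiv:1903.03949.

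[2] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, 2002.

[3] D. Tse and S. Verdú, "Optimum asymptotic multiuser efficiency of randomly spread CDMA," *IEEE Trans. Inf. Theory*, 2000.

[4] C. Thrampoulidis, W. Xu and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," *IEEE Trans. Signal Process.*, 2018.

[5] G. Reeves and H. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[6] J. Barbier, N. Macris, M. Dia and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, 2020.

[7] M. Stojnic, "Controlled loosening-up (CLuP): achieving exact MIMO ML in polynomial time," arXiv preprint, 2019.

[8] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405.

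[9] OpenAI, "The free energy of the Ising random perceptron," preprint, github.com/openai/math, 2026.

[10] H.-B. Chen and J.-C. Mourrat, "On Hamilton–Jacobi equations and perceptron models," arXiv:2611.20870.

[11] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[12] M. Talagrand, *Mean Field Models for Spin Glasses*, Springer, 2011.

[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Probability and Analysis*, Springer, 1986.

[14] F. Guerra, "Sum rules for the free energy in the mean field spin glass model," *Fields Inst. Commun.*, 2001.

[15] D. Sherrington and S. Kirkpatrick, "Solvable model of a spin-glass," *Phys. Rev. Lett.*, 1975.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[17] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, 2001.
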